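# Abstraction-Based Control from One Trajectory with Asymptotically Optimal Worst-Case Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic model is useful for control only if the plant can follow its runs closely. Samari, Zaker and Lavaei certify this for unknown polynomial systems from two noise-free trajectories, under sufficient conditions that make the input cancel every nonlinearity. We study systems $x^+=A\mathcal M(x)+Bu+w$ with a known $C^2$ dictionary $\mathcal M$ on a compact operating region. We ask for the best precision of deterministic symbolic models with cell diameter $\delta$, in the worst case over partitions. The answer is governed by a gain $\kappa$ of the linearized dynamics. If $\kappa<\infty$, then for every $\eta>0$ one trajectory satisfying a rank condition yields a symbolic model and an interface with precision $(\kappa+\eta)\delta$ plus a term linear in the noise. This holds for small $\delta$, small noise and matching initial states, and the interface reads finitely many future abstract moves. On any neighborhood of the region, no interface has a coefficient below $\kappa$, even if it knows the plant and the whole run. If $\kappa=\infty$, the error there is at least of order $\sqrt\delta$, and this exponent is sharp. The design uses convex conditions for local alternating simulation functions that include the two-trajectory conditions as a special case. For noise-free data satisfying the rank condition, they are feasible for some look-ahead and radius exactly when $\kappa<\infty$.

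## 1. Introduction

Symbolic control replaces a continuous plant by a finite model, solves a logic specification on that model, and transfers the solution to the plant through an interface [2]. The transfer has an error $\epsilon$, usually certified by an alternating simulation function (ASF). A grid with cell diameter $\delta$ has on the order of $\delta^{-n}$ states, so the dependence of $\epsilon$ on $\delta$ decides how large the model must be.

Deterministic symbolic models are known to exist under incremental stability or stabilizability assumptions [2, 3]. Nondeterministic ones can be built without such assumptions [4], and completeness results are available under robustness or controllability hypotheses [5]. This paper concerns deterministic models obtained by quantizing the next state, for plants whose coefficients are unknown.

**Data-Driven Techniques.** The closest work is that of Samari, Zaker and Lavaei [1]. Their main theorem gives sufficient conditions, in terms of two noise-free trajectories of a polynomial system, for a quadratic ASF with a constant matrix. These conditions force every nonlinearity to lie in the range of $B$ (Proposition 3.4). The symbolic model is obtained separately, by resetting the plant at every abstract state and input, and no lower bound on the precision is given.

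The survey [6] covers the field up to 2026. Symbolic models can be learned from noisy data [6, 7], complete abstractions exist for monotone systems [8], and one noisy trajectory gives simulation functions for reduced-order models of linear systems [9]. Data have also been used to enforce incremental stability [10] and contraction [11], and to build contraction metrics on Koopman models [12]. Thus noise tolerance and the use of a single trajectory are not new in themselves. To our knowledge, earlier work neither determines the best precision of the symbolic models of [1] nor attains it from data.

**Original Contributions.** We strengthen the main theorem of [1] in three ways.

1. *Weaker hypotheses (Theorem 3.2).* One noisy trajectory is used, the dictionary need not be polynomial, and the nonlinearities need not be cancelled. The ASF may be local and may depend on the next $N$ abstract moves. The theorem of [1] is recovered with $N=0$ and infinite radius.
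2. *Optimal precision (Theorem 3.9).* Under a rank condition, the same trajectory gives the symbolic model. For small $\delta$ and small noise, we attain a coefficient of $\delta$ arbitrarily close to the optimal one, $\kappa$, whenever $\kappa$ is finite. Otherwise no interface does better than order $\sqrt\delta$. The lower bounds are worst-case over partitions of an arbitrarily small enlargement of the operating region.
3. *Necessity (Theorem 3.10).* For noise-free data satisfying the rank condition, our conditions are feasible for some look-ahead and radius if and only if some interface achieves worst-case precision $o(\sqrt\delta)$ near the region. Equivalently, the linearization along each infinite orbit in the region can be steered asymptotically to zero.

Several tools are borrowed. The data parametrization and the noise multiplier follow [13, 14]. Reference-dependent Lyapunov matrices appear in [15, 16], and preview-dependent ones in [17]. The horizon estimate in Lemma 3.7 is that of [18]. The lower bounds adapt the method of Pilyugin and Tikhomirov [19, 20], who proved that Lipschitz shadowing, and even Hölder shadowing with exponent above $1/2$, implies structural stability of $C^2$ diffeomorphisms. Averaging shifted plans is an idea from online optimization [21].

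## 2. Problem Formulation

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|e\|_P=(e^\top Pe)^{1/2}$, and $\|e\|_\infty=\sup_k\|e_k\|$ for sequences. A dagger denotes the pseudoinverse, and $\star$ a block fixed by symmetry. For $Y\subset\mathbb R^p$ and $\rho\in[0,1]$, let $Y^\rho=Y+[-\rho,\rho]^p$.

### 2.2. Discrete-Time Control Systems

**Definition 2.1 (Plant).** The plant is
$$\Sigma:\quad x^+=f(x,u)+w,\qquad f(x,u)=A\mathcal M(x)+Bu,\qquad\|w\|\le\omega .$$
The map $\mathcal M:\mathbb R^n\to\mathbb R^M$ is known and of class $C^2$. The matrices $A\in\mathbb R^{n\times M}$ and $0\ne B\in\mathbb R^{n\times m}$ are unknown. The operating region is a nonempty compact set $Z=X\times U$.

As in the main theorem of [1], the interface is not forced to return a value in $U$; see Remark 3.3.

Let $J(y)=A\,D\mathcal M(y)$. For the analysis, fix $\Lambda\ge1$ and $H>0$ such that
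$$\|J(y)\|\le\Lambda,\qquad\|A\mathcal M(y+\xi)-A\mathcal M(y)-J(y)\xi\|\le H\|\xi\|^2\qquad(y\in X^1,\ \|\xi\|\le1).\tag{2.1}$$

A *$\theta$-path of length* $K\le\infty$ is a sequence $z_k=(y_k,v_k)$, $0\le k\le K$, with $\|y_{k+1}-f(z_k)\|\le\theta$ for $k<K$. An *orbit* is a $0$-path.

### 2.3. Symbolic Models

**Definition 2.2 (Symbolic Model).** Partition $X^\rho$ into finitely many cells of diameter at most $\delta$, and choose a representative in each. Let $\Pi$ send each point to its representative, and let $\hat U\subset U^\rho$ be finite. Given a predictor $\tilde f$ with $\|\tilde f-f\|\le\sigma$ on $Z^\rho$, the symbolic model on $Z^\rho$ is
$$\hat\Sigma:\quad\hat x^+=\Pi(\tilde f(\hat x,\hat u)).$$
The input $\hat u\in\hat U$ is enabled when $\tilde f(\hat x,\hat u)\in X^\rho$. The model is *exact* if $\tilde f=f$. A *run* is a finite or infinite sequence $\hat z_k=(\hat x_k,\hat u_k)$ obeying this recursion.

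Every run is a $(\delta+\sigma)$-path. The models of [1] are the exact ones.

**Definition 2.3 (Best Precision).** Let
$$\epsilon^*_\rho(\delta)=\sup\ \inf\ \max_k\|x_k-\hat x_k\|.$$
The supremum is over all finite runs of all exact models on $Z^\rho$ with parameter $\delta$. The infimum is over all orbits $(x_k,u_k)$ of the same length with $x_0=\hat x_0$.

The infimum allows unbounded inputs and full knowledge of the plant and the run. Hence $\epsilon^*_\rho(\delta)$ is a lower bound for every guarantee that, like the one in [1], holds for all partitions with parameter $\delta$. A particular partition may do better.

### 2.4. Alternating Simulation Functions

For $N\ge0$, the *buffered model* has as states the run segments $q=(\hat z_0,\dots,\hat z_{N-1},\hat x_N)$, with output $\hat x_0$. An enabled input $\hat u_N$ leads to $q^+=(\hat z_1,\dots,\hat z_N,\hat x_{N+1})$. For $N=0$ this is $\hat\Sigma$.

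**Definition 2.4 (ASF).** A function $\mathcal S(x,q)$ is an *ASF with look-ahead $N$ and radius $r\in(0,\infty]$* if, for some $\alpha>0$, $\gamma\in(0,1)$ and $\psi\ge0$:

- $\alpha\|x-\hat x_0\|^2\le\mathcal S(x,q)$ for all $x$ and $q$;
- whenever $\|x-\hat x_0\|\le r$ and $\hat u_N$ is enabled, some $u$ satisfies $\mathcal S(f(x,u)+w,q^+)\le\gamma\mathcal S(x,q)+\psi$ for all $\|w\|\le\omega$.

It is *normalized* if also $\mathcal S(x,q)\le\|x-\hat x_0\|^2$.

The ASFs constructed in [1] correspond to $N=0$, $\omega=0$ and $r\ge\operatorname{diam}X$.

**Remark 2.5 (Availability of Look-Ahead).** The model $\hat\Sigma$ is deterministic, and its controller reads only abstract states. Their closed loop can therefore be simulated $N$ steps ahead of the plant. Synthesis still takes place on $\hat\Sigma$, and the buffered model is never built. Look-ahead is unavailable if the symbolic controller must react immediately to external events.

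### 2.5. Data-Driven Symbolic Models

From one trajectory of $\Sigma$, form
$$\mathbb M=[\mathcal M(x(0))\ \cdots\ \mathcal M(x(\mathcal T-1))],\quad\mathcal I=[u(0)\ \cdots\ u(\mathcal T-1)],\quad\mathcal O^+=[x(1)\ \cdots\ x(\mathcal T)].$$
Then
$$\mathcal O^+=A\mathbb M+B\mathcal I+W,\qquad\|W\|\le\Delta,\tag{2.2}$$
where $W$ is unknown and $\Delta$ is a known bound, for instance $\omega\sqrt{\mathcal T}$.

Call the data *rich* if $\mathbb D=\begin{bmatrix}\mathbb M\\ \mathcal I\end{bmatrix}$ has full row rank. For rich data, define
$$[A_d\ B_d]=\mathcal O^+\mathbb D^\dagger,\qquad f_d(x,u)=A_d\mathcal M(x)+B_du,\qquad\chi=\Delta\|\mathbb D^\dagger\|.$$
By (2.2), $\|[A_d\ B_d]-[A\ B]\|\le\chi$. The *data-driven symbolic model* uses the least-squares predictor $\tilde f=f_d$, with $\sigma=\chi\max_{Z^1}\|(\mathcal M(x),u)\|$. It requires no further experiments, and it is exact when $\Delta=0$.

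> **Problem 2.6.** From one trajectory, construct a symbolic model, an ASF and an interface whenever precision of order $\delta$ is achievable near $Z$. Make the coefficient of $\delta$ as small as knowledge of the plant would allow.

## 3. Data-Driven Framework

### 3.1. Data-Driven ASFs

Let $\Upsilon(x,y)=\int_0^1D\mathcal M(y+t(x-y))\,dt$, so that $\mathcal M(x)-\mathcal M(y)=\Upsilon(x,y)(x-y)$. This matrix is known, and it is polynomial if $\mathcal M$ is.

**Lemma 3.1 (Data-based Representation).** *If $\Xi\succ0$, $\mathbb M\mathcal Y=\Upsilon(x,y)\Xi$ and $u=v+\mathcal I\mathcal Y\Xi^{-1}(x-y)$, then*
$$f(x,u)-f(y,v)=(\mathcal O^+-W)\mathcal Y\Xi^{-1}(x-y).$$

*Proof.* The left side is $A\Upsilon(x,y)(x-y)+B(u-v)=(A\mathbb M+B\mathcal I)\mathcal Y\Xi^{-1}(x-y)$. Apply (2.2). ∎

A *window* is a tuple $\zeta=(z_0,\dots,z_N)$ with $z_k=(y_k,v_k)$. Put $\zeta^-=(z_0,\dots,z_{N-1})$ and $\zeta^+=(z_1,\dots,z_N)$. Below, $\Xi$ is a symmetric $n\times n$ matrix depending on $N$ consecutive pairs, so it is constant when $N=0$.

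**Theorem 3.2 (Data-Driven ASFs).** *Let $\Omega$ be a set of windows and $r\in(0,\infty]$. Suppose that $\lambda\in(0,1)$, $\beta\ge1$, $\tau\ge0$, $\Xi$ and $\mathcal Y=\mathcal Y(x,\zeta)\in\mathbb R^{\mathcal T\times n}$ satisfy, for all $\zeta\in\Omega$ and $\|x-y_0\|\le r$,*
$$\mathbb M\mathcal Y=\Upsilon(x,y_0)\,\Xi(\zeta^-),\qquad I\preceq\Xi(\zeta^\pm)\preceq\beta^2I,\tag{3.1a}$$
$$\begin{bmatrix}\Xi(\zeta^+)-\tau I&\mathcal O^+\mathcal Y&0\\ \star&\lambda^2\Xi(\zeta^-)&\Delta\mathcal Y^\top\\ \star&\star&\tau I\end{bmatrix}\succeq0.\tag{3.1b}$$
*Use the interface*
$$u=v_0+\mathcal I\,\mathcal Y(x,\zeta)\,\Xi(\zeta^-)^{-1}(x-y_0).\tag{3.2}$$

*(i) If $\Omega$ contains all runs of length $N$ of a symbolic model, then*
$$\mathcal S(x,q)=(x-\hat x_0)^\top\Xi(\hat z_0,\dots,\hat z_{N-1})^{-1}(x-\hat x_0)$$
*is a normalized ASF with look-ahead $N$, radius $r$, $\alpha=\beta^{-2}$, $\gamma=\lambda$ and $\psi=(\delta+\sigma+\omega)^2/(1-\lambda)$.*

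*(ii) Take a $\theta$-path whose windows lie in $\Omega$, and assume $\epsilon:=\beta(\theta+\omega)/(1-\lambda)\le r$. If $\|x_0-y_0\|\le\epsilon/\beta$, then $\|x_k-y_k\|\le\epsilon$ for as long as (3.2) is applied to successive windows.*

*Proof.* Put $F=(\mathcal O^+-W)\mathcal Y$ and $P^\pm=\Xi(\zeta^\pm)^{-1}$. If $\Delta>0$, evaluate the quadratic form (3.1b) at $(a,b,-W^\top a/\Delta)$. Since $\|W^\top a\|\le\Delta\|a\|$, we obtain
$$a^\top\Xi(\zeta^+)a+2a^\top Fb+\lambda^2b^\top\Xi(\zeta^-)b\ge0\qquad\text{for all }a,b.$$
If $\Delta=0$, evaluating at $(a,b,0)$ gives the same inequality. A Schur complement yields $F^\top P^+F\preceq\lambda^2\Xi(\zeta^-)$. By Lemma 3.1,
$$\|f(x,u)-f(z_0)\|_{P^+}\le\lambda\|x-y_0\|_{P^-}.$$
As $P^+\preceq I$, every $y'$ within distance $\theta$ of $f(z_0)$ satisfies
$$\|f(x,u)+w-y'\|_{P^+}\le\lambda\|x-y_0\|_{P^-}+\theta+\omega.\tag{3.3}$$

For (i), take $\theta=\delta+\sigma$ and square (3.3), using $(\lambda s+t)^2\le\lambda s^2+t^2/(1-\lambda)$. The two bounds on $\mathcal S$ follow from (3.1a).

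For (ii), the weighted error is initially at most $\epsilon/\beta$. Whenever this holds, the Euclidean error is at most $\epsilon\le r$. So (3.3) applies and bounds the next weighted error by $\lambda\epsilon/\beta+\theta+\omega=\epsilon/\beta$. ∎

**Remark 3.3 (Inputs and Finite Paths).** In (ii), $\|u-v_0\|\le\|\mathcal I\mathcal Y\|\epsilon$. A hard input constraint is met by leaving this margin around the reference inputs.

On a finite path in $Z^1$, apply $u=v_k$ once a full window is no longer available. There are at most $N$ such steps. By (2.1), each turns an error $s\le1$ into at most $(\Lambda+H)s+\theta+\omega$. Hence, for $x_0=y_0$ and small $\theta+\omega$, every finite or infinite $\theta$-path in $Z^1$ with windows in $\Omega$ is followed with
$$\|x_k-y_k\|\le C(\theta+\omega),\qquad C=(\Lambda+H)^N\Big(N+\frac{\beta}{1-\lambda}\Big).\tag{3.4}$$

We next compare with [1, Theorem 3.4]. That theorem takes $\Delta=\omega=0$ and writes $\mathcal M(x)=\Upsilon_0(x)x$. It assumes that constant matrices $\Xi\succ0$ and $\Theta$, and numbers $\mu>0$ and $\gamma\in(0,1)$, satisfy
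$$\mathbb M\mathcal Y_1(x)=\Upsilon_0(x)\Xi,\qquad\mathcal O^+\mathcal Y_1(x)=\Theta,\qquad\begin{bmatrix}\Xi/(1+\mu)&\Theta\\ \star&\gamma\Xi\end{bmatrix}\succeq0\tag{3.5}$$
identically in $x$. The same two identities are required of a second trajectory.

**Proposition 3.4 (The Two-Trajectory Conditions).** *For noise-free data, (3.5) implies (3.1) with $N=0$, $r=\infty$, any $\Omega$, and the same $\Xi$ up to scale. For exact models, the resulting $\epsilon$ is no larger than that of [1]. Moreover, (3.5) implies $A\mathcal M(x)-\Theta\Xi^{-1}x\in\operatorname{im}B$ for all $x$.*

*Proof.* Scale $(\Xi,\Theta,\mathcal Y_1)$ so that $\lambda_{\min}(\Xi)=1$, and let $\beta^2=\lambda_{\max}(\Xi)$. The vector $p(x)=\mathcal Y_1(x)\Xi^{-1}x$ satisfies $\mathbb Mp(x)=\mathcal M(x)$ and $\mathcal O^+p(x)=\Theta\Xi^{-1}x$. With (2.2), this proves the last claim.

It also shows that the map $x\mapsto(\mathcal M(x),\Theta\Xi^{-1}x)$ takes values in the range of $\begin{bmatrix}\mathbb M\\ \mathcal O^+\end{bmatrix}$. So do its partial derivatives and their integrals. Therefore
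$$\mathcal Y=\begin{bmatrix}\mathbb M\\ \mathcal O^+\end{bmatrix}^\dagger\begin{bmatrix}\Upsilon(x,y_0)\Xi\\ \Theta\end{bmatrix}$$
satisfies (3.1a) and $\mathcal O^+\mathcal Y=\Theta$. A diagonal congruence of the inequality in (3.5) gives (3.1b) with $\tau=0$ and $\lambda^2=\gamma/(1+\mu)$.

The error bound in [1] is at least $\beta\delta\sqrt{(1+1/\mu)/(1-\gamma)}$. By Cauchy–Schwarz, $\lambda+\sqrt{(1-\gamma)\mu/(1+\mu)}\le1$, so that bound is at least $\beta\delta/(1-\lambda)$. ∎

### 3.2. Optimal Precision

Along an orbit $z$ in $Z$ of length $K$, consider the linearization
$$e_{k+1}=J(y_k)e_k+Bh_k+d_k,\qquad0\le k<K,\tag{3.6}$$
with input $h$ and forcing $d$. For finite $K$, define
$$\nu_z(d)=\min\{\|e\|_\infty:\ (e,h)\text{ solves (3.6)},\ e_0=0\},\qquad\kappa(z)=\max_{\|d\|_\infty\le1}\nu_z(d).$$
The minimum is over an affine space of sequences $e$, so it is attained, and $\nu_z$ is a seminorm. Replacing $h_k$ by $B^\dagger Bh_k$, we may assume
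$$\|h\|_\infty\le\|B^\dagger\|\big((1+\Lambda)\|e\|_\infty+\|d\|_\infty\big).\tag{3.7}$$

Let $\kappa_L$ be the supremum of $\kappa(z)$ over orbits in $Z$ of length at most $L$. The *gain* of $\Sigma$ on $Z$ is
$$\kappa=\sup_L\kappa_L\in[0,\infty].$$

The first lemma joins short plans without increasing their error. It also shows how finite horizons approximate $\kappa$.

**Lemma 3.5 (Averaging).** *Consider a recursion $e_{k+1}=F_ke_k+B'h_k+d_k$ for $0\le k<K\le\infty$, and let $L\ge1$. For each start time $j\ge0$, let $(e^j,h^j)$ solve it from time $j$ to time $\min(j+L,K)$, with $e^j_j=0$ and $\|e^j\|_\infty\le b$. Put $(e^j,h^j)=(e^0,h^0)$ for $j<0$, and*
$$\bar e_k=\frac1L\sum_{j=k-L+1}^ke^j_k,\qquad\bar h_k=\frac1L\sum_{j=k-L+1}^kh^j_k .$$
*Then $\bar e_0=0$, $\|\bar e\|_\infty\le b$, and $\|F_k\bar e_k+B'\bar h_k+d_k-\bar e_{k+1}\|\le b/L$. In particular, if $\kappa_L<L$, then*
$$\kappa_L\le\kappa\le\frac{\kappa_L}{1-\kappa_L/L}.$$

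*Proof.* The first two claims are immediate. Since $e^{k+1}_{k+1}=0$,
$$F_k\bar e_k+B'\bar h_k+d_k=\frac1L\sum_{j=k-L+1}^ke^j_{k+1}=\bar e_{k+1}+\frac1Le^{k-L+1}_{k+1},$$
which gives the third. Apply this to (3.6) on a finite orbit, with $\|d\|_\infty\le1$ and $b=\kappa_L$. The triangle inequality for $\nu_z$ gives $\kappa(z)\le\kappa_L+\kappa(z)\kappa_L/L$. Rearranging proves the last claim. ∎

**Lemma 3.6 (Finite Gain).** *The following are equivalent, where $d=0$ in (S2) and (S3).*

- *(S1) $\kappa<\infty$.*
- *(S2) Along each infinite orbit in $Z$, every $e_0$ admits inputs with $e_k\to0$.*
- *(S3) There are $c_1$ and $\vartheta\in(0,1)$ such that, along each orbit in $Z$, every $e_0$ admits inputs with $\|e_k\|,\|h_k\|\le c_1\vartheta^k\|e_0\|$.*

*Proof.* (S1)⇒(S2). Let $\|e_0\|=1$ and fix an integer $L>2\kappa^2\Lambda$. Treating $J(y_0)e_0$ as a forcing at time zero gives an unforced solution from $e_0$ with $\|e_k\|\le\kappa\Lambda$ for $1\le k\le L$. The tapered pair $(1-k/L)(e_k,h_k)$ ends at zero and has forcing $-e_{k+1}/L$. Add a minimizing solution for the opposite forcing. The sum is unforced, starts at $e_0$, is bounded by $1+\kappa\Lambda$, and ends with norm at most $\kappa^2\Lambda/L\le1/2$. Repeat on successive blocks.

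(S2)⇒(S3). Call an orbit of length $j$ *good* if there are $1\le i\le j$ and matrices $E_0,\dots,E_{i-1}$ of norm at most $j$ such that $h_k=E_ke_0$ gives $\|e_i\|\le\|e_0\|/2$ for all $e_0$.

Suppose that for every $j$ some orbit in $Z$ of length $j$ is not good. By compactness, a subsequence converges termwise to an infinite orbit in $Z$. Applying (S2) to a basis gives $i$ and matrices $E_k$ with $\|e_i\|\le\|e_0\|/3$ along the limit. By continuity, the same matrices make all late members of the subsequence good, a contradiction.

Hence, for some $j$, all orbits in $Z$ of length $j$ are good. Concatenate the halving blocks, and use $h=0$ when fewer than $j$ steps remain. Each block has length at most $j$ and uniformly bounded amplification, which gives (S3).

(S3)⇒(S1). Treat each $d_k$ as an initial state at time $k+1$ and add the solutions. This gives $\kappa\le c_1/(1-\vartheta)$. ∎

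For rich data and $\rho>0$, let $\mathsf P(N,\rho)$ denote conditions (3.1) with $r=\rho$ and
$$\Omega=\Omega_{N,\rho}:=\{\zeta\in(Z^\rho)^{N+1}:\ \|y_{k+1}-f_d(z_k)\|\le\rho\text{ for }k<N\}.$$
These conditions involve only known quantities.

**Lemma 3.7 (Feasibility).** *If $\kappa<\infty$, there are $N$, $\rho>0$, $\lambda$, $\beta$ and $\chi_0>0$ such that $\mathsf P(N,\rho)$ is feasible, with these $\lambda$ and $\beta$, for all rich data with $\chi\le\chi_0$. If $\mathcal M$ is polynomial and $Z$ is a box, then $\Xi$ and $\mathcal Y$ can be taken polynomial, with sum-of-squares (SOS) certificates for all the inequalities.*

*Proof. Step 1: a decreasing quadratic form.* For $z_0,\dots,z_{i-1}\in Z$, let
$$V_i(\xi;z_0,\dots,z_{i-1})=\min_h\Big(\sum_{k=0}^i\|e_k\|^2+\sum_{k=0}^{i-1}\|h_k\|^2\Big),$$
subject to the recursion (3.6) with $d=0$ and $e_0=\xi$. This is a strictly convex least-squares problem. Thus $V_i=\xi^\top P_i\xi$ with $P_i\succeq I$, the first optimal input is $G_i\xi$, and $P_i,G_i$ depend continuously on the $z_k$. By (S3), followed by one step with $h=0$, there is $c\ge1$ such that $P_i\preceq cI$ along all orbits in $Z$ and for all $i$.

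Fix $N\ge2c^2$ and an orbit $\zeta$ in $Z$ of length $N$. Let $(e,h)$ attain $V_N(\xi;\zeta^-)$. Some $j\in\{1,\dots,N\}$ has $\|e_j\|^2\le c\|\xi\|^2/N$. Starting from $e_1$, follow this solution until time $j$, and then follow the minimizer of $V_{N+1-j}(e_j;z_j,\dots,z_N)$. This gives
$$V_N(e_1;\zeta^+)\le V_N(\xi;\zeta^-)-\|\xi\|^2+\frac{c^2}N\|\xi\|^2\le\Big(1-\frac1{2c}\Big)V_N(\xi;\zeta^-).$$

*Step 2: polynomial matrices on a neighborhood.* Choose $\lambda\in(0,1)$ with $\lambda^2>1-1/(2c)$, and put $\Xi=P_N^{-1}$ and $\Gamma=G_N\Xi$. Let $\mathcal C_\rho$ be the compact set of pairs $(x,\zeta)$ in which $\zeta$ is a $2\rho$-path in $Z^\rho$ of length $N$ and $\|x-y_0\|\le\rho$. By Step 1 and a Schur complement,
$$Q(x,\zeta):=\begin{bmatrix}\Xi(\zeta^+)&A\Upsilon(x,y_0)\Xi(\zeta^-)+B\Gamma(\zeta^-)\\ \star&\lambda^2\Xi(\zeta^-)\end{bmatrix}\succ0\quad\text{on }\mathcal C_0.$$
By Stone–Weierstrass, we can replace $\Xi$ and $\Gamma$ by polynomials, with $\Xi$ symmetric, and keep this strict inequality. After scaling both, there are $\tau>0$ and $\beta$ such that
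$$Q\succ2\tau I,\qquad I\prec\Xi(\zeta^\pm)\prec\beta^2I$$
on an open set containing $\mathcal C_0$. The compact sets $\mathcal C_\rho$ decrease to $\mathcal C_0$, so these inequalities hold on $\mathcal C_\rho$ for some $\rho>0$.

*Step 3: passage to data.* Take $\chi_0$ small enough that $\sigma\le\rho$. Every pair $(x,\zeta)$ in $\mathsf P(N,\rho)$ then lies in $\mathcal C_\rho$. Set
$$\mathcal Y=\mathbb D^\dagger\begin{bmatrix}\Upsilon(x,y_0)\Xi(\zeta^-)\\ \Gamma(\zeta^-)\end{bmatrix},$$
and let $c_2$ bound the norm of the stacked matrix on $\mathcal C_\rho$. Then (3.1a) holds, and $\mathcal O^+\mathcal Y=A\Upsilon\Xi(\zeta^-)+B\Gamma(\zeta^-)+W\mathcal Y$. The matrix in (3.1b) differs from
$$\operatorname{diag}\big(Q-\operatorname{diag}(\tau I,0),\ \tau I\big)\succeq\tau I$$
by at most $\|W\mathcal Y\|+\Delta\|\mathcal Y\|\le2c_2\chi$ in norm. It is therefore positive definite once $2c_2\chi_0<\tau$.

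For the last claim we use the theorem of Scherer and Hol [22]. It states that a symmetric polynomial matrix which is positive definite on $\{g_1\ge0,\dots,g_l\ge0\}$, where the $g_i$ are polynomials and one of them defines a ball, equals $S_0+\sum_ig_iS_i$ for SOS matrices $S_i$. Our domain has this form after adding a redundant ball constraint. ∎

The next lemma turns a large gain into a run that the plant cannot follow closely.

**Lemma 3.8 (Hard Runs).** *For each $\rho>0$ there is $c_0>0$ with the following property. Let $z$ be a finite orbit in $Z$ and $g=\kappa(z)$. If $t>0$ satisfies $t(1+g)\le c_0$ and $t(1+Htg^2)<\delta$, then*
$$\epsilon^*_\rho(\delta)\ge tg\,(1-4Htg^2).$$

*Proof.* Choose $\|d\|_\infty\le1$ with $\nu_z(d)=g$, and a minimizer $(e,h)$ satisfying (3.7). Put $\tilde y_k=y_k+te_k$ and $\tilde v_k=v_k+th_k$, with $h_K=0$. Take $c_0\le1/2$ small enough that these pairs lie in $Z^{\rho/2}$ and $c_0+Hc_0^2<\rho/2$. By (3.7), this choice does not depend on $z$. By (2.1), the pairs form a $\theta$-path with
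$$\theta=t+Ht^2g^2<\min(\delta,\rho/2).$$

Let $(x_k,u_k)$ be any orbit with $x_0=y_0$, and let $\epsilon=\|x-\tilde y\|_\infty$. We claim that $\epsilon\ge tg(1-4Htg^2)$, and we may assume $\epsilon\le tg$. Then $\xi=x-y$ has $\|\xi\|_\infty\le2tg\le1$. By (2.1), $\xi$ solves (3.6) with a forcing $d'$ of norm at most $4Ht^2g^2$. The sequence $\tilde y-x=te-\xi$ starts at zero and solves (3.6) with forcing $td-d'$. Hence
$$\epsilon\ge\nu_z(td-d')\ge tg-4Ht^2g^3,$$
which proves the claim.

It remains to realize the path as a run. Keep $\hat x_0=y_0$, and perturb the other $\tilde y_k$ slightly to obtain distinct points $\hat x_0,\dots,\hat x_K$. Since $B\ne0$, small perturbations $\hat u_k$ of $\tilde v_k$ make the points $p_k=f(\hat x_k,\hat u_k)$, $k<K$, distinct from one another and from all $\hat x_j$. All these points lie in $X^\rho$, and $\|p_k-\hat x_{k+1}\|<\delta$.

Use $\{\hat x_0\}$ and the sets $\{p_k,\hat x_{k+1}\}$ as cells, with the $\hat x_j$ as representatives. Cut the rest of $X^\rho$ into cells of diameter at most $\delta$, and include all $\hat u_k$ in $\hat U$. Then $(\hat x_k,\hat u_k)$ is a run of an exact model. Letting the perturbations tend to zero completes the proof. ∎

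We can now prove the main result.

**Theorem 3.9 (Optimal Precision).** *Let $\Sigma$ be as in Definition 2.1.*

*(i) For every $\rho>0$, $\ \liminf_{\delta\to0}\epsilon^*_\rho(\delta)/\delta\ge\kappa$.*

*(ii) If $\kappa=\infty$, then for every $\rho>0$ and all sufficiently small $\delta$,*
$$\epsilon^*_\rho(\delta)\ge\frac1{16\Lambda}\sqrt{\frac\delta H}.$$

*(iii) If $\kappa<\infty$, there is $C$ such that every $\eta>0$ admits $s>0$ and $N'$ with the following property. Take one rich trajectory and any data-driven symbolic model on $Z^{\rho'}$, with $\rho',\delta,\chi,\omega\le s$. Then an interface with look-ahead $N'$ and finite memory achieves*
$$\|x_k-\hat x_k\|\le(\kappa+\eta)\delta+C(\sigma+\omega)\tag{3.8}$$
*from $x_0=\hat x_0$, along every run and for all admissible disturbances. The interface is computed from the data by convex programs, whose tuning constants depend only on $f$, $\mathcal M$, $Z$ and $\eta$.*

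*Proof.* (i) Fix a finite orbit $z$ in $Z$ and $a\in(0,1)$. For small $\delta$, Lemma 3.8 applies with $t=a\delta$, so the lower limit is at least $a\kappa(z)$. Take the supremum over $a$ and $z$.

(ii) Let $t=\delta/2$ and $\bar g=(4H\delta)^{-1/2}$, with $\delta$ so small that $\bar g\ge2$. An orbit of length zero has gain zero. Appending one step to an orbit of gain $g$ gives gain at most $\Lambda g+1$, as one sees by taking the last input to be zero.

Choose an orbit with gain above $\bar g$. Take its shortest prefix with gain above $\bar g$, and remove the last step. The remaining orbit has gain $g$ with
$$\frac{\bar g}{2\Lambda}\le\frac{\bar g-1}{\Lambda}\le g\le\bar g .$$
Then $Htg^2\le1/8$ and $t(1+g)=O(\sqrt\delta)$. For small $\delta$, Lemma 3.8 gives $\epsilon^*_\rho(\delta)\ge tg/2\ge\delta\bar g/(8\Lambda)$, which is the stated bound.

(iii) We first correct the run to a path with a much smaller defect, and then track that path. Take $N,\rho,\lambda,\beta,\chi_0$ from Lemma 3.7 and $C$ from (3.4). Require $s\le\min(\chi_0,\rho/2)$, and set
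$$b=(\kappa+\eta/3)\delta,\qquad R=\|B^\dagger\|\big((1+\Lambda)\kappa+1\big),\qquad L=\big\lceil3C(\kappa+\eta/3)/\eta\big\rceil .$$

*Planning.* For a run of length $K$, put $F_k=A_dD\mathcal M(\hat x_k)$ and $d_k=f_d(\hat z_k)-\hat x_{k+1}$. Both are known, and $\|d_k\|\le\delta$. For each start time $j$, solve the second-order cone program
$$\min\|e\|_\infty\quad\text{subject to}\quad e_j=0,\quad e_{k+1}=F_ke_k+B_dh_k+d_k,\quad\|h_k\|\le R\delta,\tag{3.9}$$
where $j\le k<\min(j+L,K)$.

We claim that its value is at most $b$ if $s$ is small. The run segment involved is a $(\delta+\sigma)$-path in $Z^{\rho'}$ of length at most $L$. By compactness, its distance to the set of orbits in $Z$ of the same length tends to zero with $s$, uniformly over segments. Along a nearest such orbit, (3.6) with the same $d$ has a solution starting at zero with $\|e\|_\infty\le\kappa\delta$ and $\|h\|_\infty\le R\delta$.

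Use this $h$ in (3.9). The coefficient matrices of the two recursions are bounded and differ by $o(1)$ as $s\to0$. The sequences $h/\delta$ and $d/\delta$ are bounded, and there are at most $L$ steps. The two state sequences therefore differ by $o(1)\delta$, which proves the claim.

*Averaging.* Average the minimizers as in Lemma 3.5, and define
$$z_k=(y_k,v_k)=(\hat x_k+\bar e_k,\ \hat u_k+\bar h_k),$$
with $\bar h_K=0$ if $K$ is finite. Then $y_0=\hat x_0$, $\|y_k-\hat x_k\|\le b$ and $\|v_k-\hat u_k\|\le R\delta$. Taylor's formula gives
$$f_d(z_k)-y_{k+1}=F_k\bar e_k+B_d\bar h_k+d_k-\bar e_{k+1}+O(\delta^2).$$
The implied constant is uniform because $\|A_d\|\le\|A\|+\chi_0$. For small $s$, Lemma 3.5 and the choice of $L$ yield
$$\|f_d(z_k)-y_{k+1}\|\le\frac bL+\frac{\eta\delta}{3C}\le\frac{2\eta\delta}{3C}.$$

*Tracking.* For small $s$, the corrected path lies in $Z^\rho$ and its windows lie in $\Omega_{N,\rho}$. It is a $\theta$-path with $\theta=2\eta\delta/(3C)+\sigma$. Follow it as in Remark 3.3, using a solution of $\mathsf P(N,\rho)$. By (3.4),
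$$\|x_k-\hat x_k\|\le b+C(\theta+\omega)=(\kappa+\eta)\delta+C(\sigma+\omega).$$
The input at time $k$ uses the run only between times $k-L+1$ and $k+N+L$. So we may take $N'=N+L$. ∎

For noise-free data the model in (iii) is exact and $\sigma=0$. Part (i) then shows that the coefficient $\kappa$ in (3.8) cannot be lowered. The constant $C$, which carries the conservatism of the quadratic ASF, multiplies only the noise.

### 3.3. Completeness

**Theorem 3.10 (Necessity of the Conditions).** *Let the data be rich and $\Delta=\omega=0$. The following are equivalent.*

- *(a) $\mathsf P(N,\rho)$ is feasible for some $N$ and $\rho>0$.*
- *(b) For some $\rho>0$, some sequence of exact models on $Z^\rho$, with $\delta_j\to0$ and $\sup_{u\in U}\operatorname{dist}(u,\hat U_j)\to0$, has normalized ASFs of any form with common $N,r,\alpha,\gamma$ and with $\psi_j\to0$.*
- *(c) $\epsilon^*_\rho(\delta)=O(\delta)$ as $\delta\to0$, for some $\rho>0$.*
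- *(d) $\liminf_{\delta\to0}\epsilon^*_\rho(\delta)/\sqrt\delta=0$ for some $\rho>0$.*
- *(e) $\kappa<\infty$, or equivalently (S2) holds.*

*Proof.* If $\delta\le\rho$, all runs of length $N$ lie in $\Omega_{N,\rho}$. So (a) implies (b) by Theorem 3.2(i), and (a) implies (c) by (3.4). Clearly (c) implies (d). Theorem 3.9(ii) shows that (d) implies (e), and Lemma 3.7 shows that (e) implies (a).

It remains to derive (S2) from (b). Fix an infinite orbit $(y_k,v_k)$ in $Z$, a unit vector $\xi$, and $0<t<\sqrt\alpha\min(r,1)$. Start the $j$th model at $\Pi(y_0)$, and apply inputs nearest to $v_k$ for as long as they are enabled. Since $X$ lies in the interior of $X^\rho$, the lengths of these runs tend to infinity, and the runs converge termwise to the orbit.

Start the plant at $x_0=y_0+t\xi$ and use the inputs supplied by the $j$th ASF. For large $j$, induction along the buffered run gives
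$$\alpha\|x_k-\hat x_k\|^2\le\mathcal S_j(x_k,q_k)\le\gamma^k(t+\delta_j)^2+\frac{\psi_j}{1-\gamma}<\alpha r^2 .$$
A diagonal subsequence in $j$ produces a sequence $x^t$ with
$$x^t_0=y_0+t\xi,\qquad x^t_{k+1}-A\mathcal M(x^t_k)\in\operatorname{im}B,\qquad\|x^t_k-y_k\|\le t\sqrt{\gamma^k/\alpha}.$$
Along a second diagonal subsequence with $t\to0$, the quotients $(x^t_k-y_k)/t$ converge to vectors $e_k$. By (2.1), $e_{k+1}-J(y_k)e_k\in\operatorname{im}B$. Also $e_0=\xi$ and $\|e_k\|\le\sqrt{\gamma^k/\alpha}$. This is (S2). ∎

Statement (b) involves only one sequence of partitions. The necessity of (a) for such ASFs therefore also holds on uniform grids.

**Remark 3.11 (Enforcement of the Conditions).** For fixed $\lambda$, conditions (3.1) are linear equalities and matrix inequalities in $(\Xi,\mathcal Y,\tau,\beta^2)$. If $\mathcal M$ is polynomial and $Z$ is a box, fixing $N,\rho,\lambda$ and an SOS degree gives a semidefinite program. In Lemma 3.7, $\rho$ and $\lambda$ can be taken rational. Enumerating these programs therefore succeeds whenever $\kappa<\infty$ and the rich data have $\chi\le\chi_0$. We give no bound on the degree needed. The guarantee of Theorem 3.2 applies to any solution found, without knowledge of $\kappa$ or $\chi_0$.

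## 4. Case Studies

The examples are worked analytically, with rich noise-free data and $\omega=0$. In this section subscripts denote coordinates, and time is written in parentheses.

**The system of [1].** Consider
$$x_1^+=x_1+0.2x_2,\qquad x_2^+=x_2+0.2(x_1^2+u),$$
with $X=[-0.5,0.5]^2$ and $U=[-2.5,2.5]$. The linearization satisfies $e_1^+=e_1+0.2e_2+d_1$, and $e_2(k)$ can be assigned freely for $k\ge1$. The choice $e_2(k)=-5d_1(k)$ keeps $e_1$ equal to $d_1(0)$, so $\kappa\le\sqrt{26}$.

Conversely, take $d\equiv(1,0)$ along the zero orbit, and suppose $\|e\|_\infty\le g<\sqrt{26}$. Then $e_1(1)=1$. Whenever $e_1\ge1$, the next step increases it by at least $1-0.2\sqrt{g^2-1}>0$. This is impossible on long orbits, so $\kappa=\sqrt{26}$.

Here the optimal coefficient is attained by the explicit interface
$$u(k)=25\big(\hat x_1(k+2)-\hat x_1(k+1)\big)-5x_2(k)-x_1(k)^2 .$$
From time one on, it keeps $x_1-\hat x_1$ constant and $|x_2-\hat x_2|\le5\delta$. Moreover,
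$$|x_1(1)-\hat x_1(1)|\le\delta+\sqrt{1.04}\,\|x(0)-\hat x(0)\|.$$
The error is thus at most $\sqrt{26}\,\delta$ from matching initial states, and below $5.4\delta$ from anywhere in the initial cell. For $\delta=0.001$ this is $0.0054$. The bound reported in [1] for the same $\delta$, with the parameters chosen there, is $0.1831$.

**An unmatched nonlinearity.** Add $0.2x_1^2$ to the first equation above. By Proposition 3.4, conditions (3.5) are now infeasible for every data set.

Let $e=x-y$ and $p=Ee:=(e_1,\,2e_1+0.4e_2)$. A feedback $u-v=G(x,y)e$ with polynomial $G$ gives
$$p_1^+=0.2(x_1+y_1)p_1+\tfrac12p_2,\qquad p_2^+=0 .$$
For $y\in X$ and $\|e\|\le1.5$ we have $|x_1+y_1|\le2.5$, so the matrix of this map has norm at most $1/\sqrt2$. Hence (3.1) holds with $N=0$, $\Omega=Z$, $r=1.5$, $\tau=0$, $\lambda=1/\sqrt2$, a suitable multiple $\Xi$ of $(E^\top E)^{-1}$, and $\mathcal Y=\mathbb D^\dagger\begin{bmatrix}\Upsilon\\ G\end{bmatrix}\Xi$. Since $r>\operatorname{diam}X$, the improvement over [1] is strict even for its own kind of ASF.

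**Look-ahead can be necessary.** On $Z=[-2,2]^6$, consider
$$x_1^+=x_1x_4+x_2,\qquad x_2^+=x_3,\qquad x_3^+=u_1,\qquad x_4^+=u_2 .$$
Along any orbit, choose $h_1(0)$ so that $e_1(3)=0$, and set all other inputs of the linearization to zero. Then $e(3)=0$, so $\kappa<\infty$ and Theorem 3.9(iii) applies.

Now take any exact model containing the states $(0,0,0,\pm2)$ and the inputs $(0,\pm2)$, and any interface without look-ahead. Start from $\hat x=(0,0,0,2)$ and $x=(t,0,0,2)$ with $t\ne0$. The state $x(k)$ already determines $x_1(k+1)$ and $x_2(k+1)$. Build a run by choosing $\hat u(k)=(0,2s)$, where the sign $s$ satisfies $s\,x_1(k+1)x_2(k+1)\ge0$.

If the error always stayed at most $1/2$, then $s\,x_4(k+1)\ge3/2$, and so $|x_1(k+2)|\ge\frac32|x_1(k+1)|$. Since $x_1(1)=2t$ and $\hat x_1\equiv0$, this is a contradiction. Without look-ahead, precision $1/2$ is therefore impossible from this initial state, however small $\delta$ and $t$ are.

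**The square root is sharp.** Let $0\in Z$ and consider
$$x_1^+=x_1+x_2^2-x_3^2,\qquad x_2^+=u_1,\qquad x_3^+=u_2 .$$
Condition (S2) fails along the zero orbit, so $\kappa=\infty$. From $x(0)=\hat x(0)$ we have $|x_1(1)-\hat x_1(1)|\le\delta$. For $k\ge1$, enforcing $x_1(k+1)=\hat x_1(k+1)$ requires $x_2^2-x_3^2$ to differ from its abstract value at time $k$ by at most $2\delta$. This is achieved by moving $x_2(k)$ or $x_3(k)$ from its abstract value, away from zero, by at most $\sqrt{2\delta}$. Thus $\epsilon^*_\rho(\delta)\le\delta+\sqrt{2\delta}$, which matches the order in Theorem 3.9(ii).

## 5. Conclusion

For plants that are linear in a known $C^2$ dictionary and have a constant input matrix, the worst-case error of deterministic symbolic models near a compact region is either $O(\delta)$ or at least of order $\sqrt\delta$. In the first case, one rich trajectory with small noise gives the symbolic model, a local ASF, and a finite look-ahead interface whose coefficient of $\delta$ is arbitrarily close to optimal on fine partitions. The best coefficient of the noise term, the best precision on a prescribed grid, and degree bounds for the SOS programs are not determined here.
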